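# Q-learning with infrequent policy improvement for stochastic shortest path problems: a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** Yu and Bertsekas obtained convergent Q-learning algorithms of policy iteration type for stochastic shortest path problems by adding a stopping option to policy evaluation. We ask when this option can be dropped, and we answer the question for the algorithm in which all Q-factors share a nonincreasing Robbins–Monro stepsize $\gamma_t$. The policy may be improved at different states at different, history-dependent times. If $m_t$ is the age of its oldest component at iteration $t$, the algorithm converges whenever $\gamma_t^3m_t^2\log t\to0$. The initial condition is arbitrary, improper policies are allowed, and boundedness is not assumed. A two-state example shows that the limit zero cannot be replaced by any positive bound. Consequently the stopping option can be dropped for all problems and all improvement rules if and only if $\gamma_t=o(t^{-2/3}(\log t)^{-1/3})$. For stepsizes of order $t^{-a}$ this means $a>2/3$, whereas $a>1/2$ suffices with the stopping option.

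**Keywords** Markov decision processes · Q-learning · Modified policy iteration · Stochastic shortest paths · Stochastic approximation

## 1 Introduction

A stochastic shortest path (SSP) problem has states $S_o=S\cup\{0\}$, where $S=\{1,\dots,n\}$, and finite control sets $U(i)$. Using control $u$ at state $i$ leads to state $j$ with probability $p_{ij}(u)$, at a cost $\hat g(i,u,j)$ of either sign. The destination $0$ is absorbing and costs nothing, and its only control is denoted $0$. The expected total cost is to be minimized. All policies in this paper are deterministic and stationary. A policy is *proper* if it leads from every state to the destination with probability 1 (w.p.1), and *improper* otherwise. We work throughout with the model of Bertsekas and Tsitsiklis (1991).

**Assumption 1.1** A proper policy exists, and each improper policy has cost $+\infty$ from some state.

The Q-learning algorithm of Watkins (1989) converges under this assumption (Tsitsiklis 1994; Yu and Bertsekas 2013b), but each of its updates minimizes over a control set. Modified policy iteration (PI) suggests a cheaper update. One stores a policy $\mu_t$, improves it only occasionally, and sets

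$$Q_{t+1}(i,u)=(1-\gamma_t)Q_t(i,u)+\gamma_t\Big(\hat g(i,u,j)+Q_t\big(j,\mu_t(j)\big)\Big), \tag{1.1}$$

where $j$ is a sampled successor of $(i,u)$.

Modified PI can fail when its components are updated in an unfavorable order (Williams and Baird 1993). Related counterexamples for Monte Carlo evaluation are given by Bertsekas and Tsitsiklis (1996, Example 5.12), Chen (2026), and Oliviers and Vinnicombe (2026). Bertsekas and Yu (2012) removed the difficulty for discounted problems, and Yu and Bertsekas (2013a) removed it for SSP problems. They replace the last term in (1.1) by

$$\min\big\{J_t(j),\,Q_t(j,\mu_t(j))\big\}, \tag{1.2}$$

where $J_t(j)$ records the most recently computed minimum at $j$. Policy evaluation thus becomes an optimal stopping problem. With this *stopping option*, convergence holds for all Robbins–Monro stepsizes, however rarely the minimizations are made.

In the counterexamples just cited, the components are not all updated together. Suppose that they are. Is the stopping option still needed, and if so, for how long can a policy safely be kept without it?

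Earlier results do not answer this question. Deterministic modified PI converges from any initial condition when there is a sup-norm contraction (Rothblum 1979; Canbolat and Rothblum 2013). Yu and Bertsekas (2013a, Sect. 1) point out that the corresponding results under Assumption 1.1 rely on monotone convergence from above, which sampling destroys. Tsitsiklis (2002) proved convergence of synchronous sampled optimistic PI for discounted problems. Chen (2018) and Liu (2021) extended his result to SSP problems in which all policies are proper; Liu treats improper policies by perturbing the model so that they become proper. In these three papers the policy is made greedy at every iteration.

We show that the answer is governed by the quantity

$$\gamma_t^3\,m_t^2\log t,$$

where $m_t$ is the age of the oldest component of $\mu_t$. Iteration (1.1) converges if this quantity tends to zero (Theorem 2.1). It can fail when the quantity stays below an arbitrarily small positive constant (Theorem 2.2).

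The intuition is as follows. Keeping an improper policy for $m$ iterations raises some Q-factors by an amount of order $\gamma m$. Sampling causes fluctuations whose peaks have relative size $\sqrt{\gamma\log t}$. When the product of these two numbers is of order one, a fluctuation can make another improper policy greedy, and the process can repeat forever. Our convergence proof shows that below this level nothing else can go wrong.

Section 2 states the results. Section 3 proves a deterministic convergence result that allows perturbations and does not assume boundedness. Section 4 applies it to the stochastic algorithm, and Sect. 5 gives the counterexample. Two technical estimates are proved in the appendices.

## 2 Q-learning without the stopping option

### 2.1 Background and notation

Let $R=\{(i,u)\mid i\in S,\ u\in U(i)\}$, $R_o=R\cup\{(0,0)\}$, and $N=|R_o|$. Vectors are indexed by $R_o$, and Q-factor vectors vanish at $(0,0)$. Vector inequalities are componentwise, $\|\cdot\|$ is the sup-norm, and $\mathbf 1$ is the vector of ones.

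Let $g(i,u)$ be the expected one-stage cost. For a policy $\mu$, let $P_\mu$ be the stochastic matrix on $R_o$ that moves from $(i,u)$ to $(j,\mu(j))$ with probability $p_{ij}(u)$. Put

$$F_\mu Q=g+P_\mu Q,\qquad FQ=\min_\mu F_\mu Q .$$

A policy $\mu$ is *greedy* for $Q$ if $\mu(i)$ minimizes $Q(i,\cdot)$ for every $i$; in that case $F_\mu Q=FQ$. Let $P_\mu^\infty$ be the Cesàro limit of the powers of $P_\mu$, and let $\eta_\mu=P_\mu^\infty g$ be the average cost vector. The set

$$\Gamma=\{\eta_\mu(x)\mid \mu \text{ a policy},\ x\in R_o\}$$

is finite and contains $0$.

We use three known consequences of Assumption 1.1.

- **(F1)** The optimal Q-factor vector $Q^*$ is the only Q-factor vector with $Q=FQ$. Every policy greedy for $Q^*$ is optimal and proper (Bertsekas and Tsitsiklis 1991). We fix one such policy $\mu^*$.
- **(F2)** If $\mu$ is improper, then $\eta_\mu$ has a strictly positive component (Yu and Bertsekas 2013a, Lemma A.2).
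- **(F3)** For stepsizes in $[0,1]$ with $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$, the classical Q-learning iterates are bounded w.p.1 (Yu and Bertsekas 2013b). These are defined by (1.1) with $\min_vQ_t(j,v)$ in place of $Q_t(j,\mu_t(j))$.

### 2.2 Algorithmic conditions and main theorems

The algorithm starts from a given vector $Q_0$. At iteration $t$ it selects a possibly empty set $S_t\subset S$, with $S_0=S$, and sets

$$\mu_t(i)\in\arg\min_{u\in U(i)}Q_t(i,u)\ \text{ if } i\in S_t,\qquad \mu_t(i)=\mu_{t-1}(i)\ \text{ otherwise.} \tag{2.1}$$

It then performs the update (1.1) for every $(i,u)\in R$, using a sampled successor $j=j_t^{iu}$. We call the method of selecting the sets $S_t$ and breaking ties an *improvement rule*.

**Assumption 2.1** (Algorithmic conditions)

(i) The stepsizes $\gamma_t\in(0,1)$ are deterministic and nonincreasing, with $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$.

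(ii) For some filtration $\{\mathcal F_t\}$, the variables $S_t,\mu_t$ are $\mathcal F_t$-measurable, $j_t^{iu}$ is $\mathcal F_{t+1}$-measurable, and $\mathbf P(j_t^{iu}=j\mid\mathcal F_t)=p_{ij}(u)$.

(iii) W.p.1, every state of $S$ belongs to $S_t$ infinitely often.

We call a rule *admissible* if (ii) and (iii) hold. Condition (i) implies $\gamma_t=o(t^{-1/2})$. With the stopping option (1.2), every admissible rule gives convergence (Yu and Bertsekas 2013a, Theorem 3.1).

Let $\kappa_t(i)$ be the last time $s\le t$ with $i\in S_s$. The *age* of the policy is

$$m_t=\max_{i\in S}\big(t-\kappa_t(i)\big).$$

**Theorem 2.1** *Let Assumptions 1.1 and 2.1 hold, and let $Q_0$ be arbitrary. On almost every sample path for which*

$$\gamma_t^3m_t^2\log t\to0, \tag{2.2}$$

*we have $Q_t\to Q^*$, and $\mu_t$ is optimal for all large $t$.*

**Theorem 2.2** *Let the stepsizes satisfy Assumption 2.1(i), and let*

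$$0<c<\limsup_{t\to\infty}\gamma_t^3t^2\log t .$$

*There exist an SSP problem satisfying Assumption 1.1, with two nonterminal states and two controls at each, a vector $Q_0$, and an admissible rule, such that w.p.1:*

(i) *$\gamma_t^3m_t^2\log t<c$ for all large $t$;*

(ii) *every $\mu_t$ is improper, and $\{Q_t\}$ is unbounded.*

Since $m_t\le t$, the two theorems give the following characterization.

**Corollary 2.1** *Fix stepsizes satisfying Assumption 2.1(i). The algorithm (1.1), (2.1) converges to $Q^*$ w.p.1 for every problem satisfying Assumption 1.1, every $Q_0$, and every admissible rule, if and only if*

$$\gamma_t=o\big(t^{-2/3}(\log t)^{-1/3}\big).$$

For example, take $\gamma_t=(t+2)^{-a}$. If $2/3<a\le1$, improvements may be arbitrarily rare. If $1/2<a\le2/3$, the bound $m_t=O(t^b)$ guarantees convergence exactly when $b<3a/2$. For all stepsizes in Assumption 2.1(i), the bound $m_t=O(t^{3/4}/\sqrt{\log t})$ suffices. This includes the usual implementation with a fixed number of evaluation steps per improvement.

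## 3 Convergence under deterministic perturbations

Write $P_t=P_{\mu_t}$ and $\eta_t=\eta_{\mu_t}$. Iteration (1.1) has the form

$$Q_{t+1}=Q_t+\gamma_t(d_t+w_t),\qquad d_t=F_{\mu_t}Q_t-Q_t, \tag{3.1}$$

where $w_t$ is the sampling error. In this section $\{w_t\}$ is any sequence of vectors vanishing at $(0,0)$. Of the stepsizes we require only that $0<\gamma_t\le\bar\gamma<1$ and $\sum_t\gamma_t=\infty$.

Put $\tau_t=\sum_{k<t}\gamma_k$, and call $\tau_t-\tau_r$ the *span* of the time interval $[r,t]$. We measure the perturbation on that interval by

$$\varepsilon(r,t)=\max_{r\le l\le s\le t}\ \max\Bigg\{\bigg\|\sum_{k=l}^{s-1}\gamma_kw_k\bigg\|,\ \bigg\|\sum_{k=l}^{s-1}\gamma_k(P_k-I)w_k\bigg\|\Bigg\}.$$

The perturbations are *negligible* if, for every $L$, we have $\varepsilon(r,t)\to0$ as $r\to\infty$, uniformly over intervals of span at most $L$. This is a condition of the type used by Kushner and Clark (1978).

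**Proposition 3.1** *Let Assumption 1.1 hold, and let $\{Q_t,\mu_t\}$ satisfy (2.1) and (3.1). Suppose that the perturbations are negligible and that every state of $S$ is improved infinitely often. Then $Q_t\to Q^*$, and $\mu_t$ is optimal for all large $t$.*

Taking $w_t=0$ shows, in particular, that deterministic modified PI with a constant relaxation factor in $(0,1)$ converges from every initial condition.

### 3.1 Basic properties of the residual

We follow the largest component of the residual,

$$\beta_t=\max_{x\in R_o}d_t(x).$$

It is nonnegative because $d_t(0,0)=0$. Since $P_{\mu}^\infty(P_\mu-I)=0$, we have

$$\eta_t=P_{\mu_t}^\infty d_t\le\beta_t\mathbf 1. \tag{3.2}$$

By (2.1), $F_{\mu_{t+1}}Q_{t+1}\le F_{\mu_t}Q_{t+1}$. Therefore

$$d_{t+1}\le A_td_t+\gamma_t(P_t-I)w_t,\qquad A_t=(1-\gamma_t)I+\gamma_tP_t. \tag{3.3}$$

One-sided residual inequalities like (3.3) are standard for modified PI, and Tsitsiklis (2002) used one in the stochastic setting. Here $A_t$ need not contract. We use its positive diagonal instead, to find a closed set on which the residual is almost maximal. This idea comes from the analysis of average reward problems under strong aperiodicity (see van der Wal 1981). The next lemma gives a quantitative form that allows vanishing stepsizes and perturbations.

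**Lemma 3.1** *For each $L>0$ there is a constant $K\ge1$, depending only on $L$, $\bar\gamma$ and the problem, with the following properties. Let $[r,t]$ have span at most $L$, and put $\varepsilon=\varepsilon(r,t)$.*

(i) *$\beta_t\le\beta_r+K\varepsilon$.*

(ii) *Suppose that the span is at least $2N$. Let $x\in R_o$ and $\delta=K\big(\beta_r-d_t(x)+K\varepsilon\big)$. Then*

$$|d_l(x)-\beta_r|\le\delta,\qquad r\le l\le t,$$

*and there is $s\in[r,t)$ with $\tau_s-\tau_r<2N$ and $|\eta_s(x)-\beta_r|\le\delta$.*

*Proof* For $r\le l\le t$, define

$$v_l=\sum_{k=r}^{l-1}\gamma_k(P_k-I)w_k,\qquad e_l=\big(\beta_r+2\varepsilon(\tau_l-\tau_r)\big)\mathbf 1-d_l+v_l .$$

Since $\|(I-A_l)v_l\|\le2\gamma_l\varepsilon$, inequality (3.3) gives $e_{l+1}\ge A_le_l$. As $e_r\ge0$, we obtain

$$e_l\ge0,\qquad \big\|e_l-(\beta_r\mathbf 1-d_l)\big\|\le(2L+1)\varepsilon. \tag{3.4}$$

This proves (i) for any $K\ge2L+1$.

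Let $\alpha=\exp(-L/(1-\bar\gamma))$, so that $\prod_{k=r}^{t-1}(1-\gamma_k)\ge\alpha$. Iterating $e_{l+1}\ge A_le_l$ shows that for $r\le l\le l'\le t$,

$$e_{l'}\ge\alpha e_l,\qquad e_{l'}\ge\alpha\sum_{k=l}^{l'-1}\gamma_kP_ke_k. \tag{3.5}$$

Let $p_{\min}$ be the least positive transition probability, and put $\Theta=N/(\alpha^2p_{\min})$. Choose times $r=s_N<s_{N-1}<\dots<s_0\le t$ so that each $[s_{j+1},s_j]$ has span in $[1,2)$. Define

$$D_j=\big\{y\in R_o\mid e_{s_j}(y)\le\Theta^{j+1}e_t(x)\big\}.$$

By (3.5), $x\in D_0\subset D_1\subset\dots\subset D_N$. Hence $D_j=D_{j+1}$ for some $j<N$. Call this set $D$.

We claim that $D$ is closed under $P_s$ for some $s\in[s_{j+1},s_j)$. Otherwise, for each $k$ in this interval there are $y\in D$ and $z\notin D$ with $P_k(y,z)\ge p_{\min}$. By the first inequality in (3.5), $e_k(z)>\alpha\Theta^{j+2}e_t(x)$. The second inequality then gives

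$$N\Theta^{j+1}e_t(x)\ge\sum_{y\in D}e_{s_j}(y)>\alpha^2p_{\min}\Theta^{j+2}e_t(x)=N\Theta^{j+1}e_t(x),$$

a contradiction.

By (3.5), the numbers $e_s(y)$ for $y\in D$, and $e_l(x)$ for $r\le l\le t$, are at most $\Theta^{N+1}e_t(x)$. Take $K=\max\{\Theta^{N+1},4L+2\}$. Then (3.4) shows that the corresponding numbers $d_s(y)$ and $d_l(x)$ are within $\delta$ of $\beta_r$. Finally, $D$ is closed under $P_s$ and contains $x$, so by (3.2), $\eta_s(x)$ is an average of the values of $d_s$ on $D$. □

For a time $r$, let $r^+$ be the first time with $\tau_{r^+}-\tau_r\ge2N$. Define a grid by $r_0=0$ and $r_{j+1}=r_j^+$. Let $K_0$ be the constant of Lemma 3.1 for $L=2N+1$. Applying part (ii) to a maximizer of $d_{r^+}$ gives

$$\operatorname{dist}(\beta_r,\Gamma)\le K_0\big(\beta_r-\beta_{r^+}\big)+K_0^2\,\varepsilon(r,r^+). \tag{3.6}$$

We combine this with an elementary form of the usual argument for Lyapunov functions with finitely many critical values (cf. Benaïm 1999).

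**Lemma 3.2** *Let $\{f_j\}$ be a real sequence that is bounded below, let $\Gamma'$ be a nonempty finite set, and let $K>0$. If*

$$\operatorname{dist}(f_j,\Gamma')\le K(f_j-f_{j+1})+o(1),$$

*then $f_j$ converges to a point of $\Gamma'$.*

*Proof* The hypothesis has two consequences. First, $f_{j+1}\le f_j+o(1)$. Second, for each $\delta>0$ and all large $j$, we have $f_{j+1}<f_j$ whenever $\operatorname{dist}(f_j,\Gamma')\ge\delta$. In particular, $\liminf_jf_j$ is finite.

Take $a>\liminf_jf_j$ outside $\Gamma'$, and let $2\delta=\operatorname{dist}(a,\Gamma')$. For large $j$, $f_j\le a$ implies $f_{j+1}\le a$: use the first consequence if $f_j\le a-\delta$, and the second otherwise. Hence $\limsup_jf_j\le a$. It follows that $f_j$ converges, and the hypothesis places the limit in $\Gamma'$. □

### 3.2 Convergence proof

The main step is to show that the positive part of the residual vanishes.

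**Lemma 3.3** *Under the conditions of Proposition 3.1, $\beta_t\to0$.*

*Proof* By (3.6) and Lemma 3.2, $\beta_{r_j}$ converges to some $\beta\in\Gamma$. Applying Lemma 3.1(i) to $[r_j,t]$ and $[t,r_{j+1}]$ gives $\beta_t\to\beta$.

Suppose that $\beta>0$. By (3.2) and the finiteness of $\Gamma$, we have $\eta_t\le\beta\mathbf 1$ for all large $t$. Negligibility gives $\sum_{k<t}\gamma_kw_k=o(\tau_t)$, so

$$\limsup_{t\to\infty}Q_t(x)/\tau_t\le\limsup_{t\to\infty}d_t(x)\le\beta,\qquad x\in R_o. \tag{3.7}$$

With the convention $\min\emptyset=+\infty$, define

$$\ell_t=\min\big\{Q_t(x)\mid x\text{ is recurrent under }P_t,\ \eta_t(x)=\beta\big\}.$$

We reach a contradiction in five steps.

*(a) There is a constant $C_0$ such that, for large $t$, $\eta_t(x)=\beta$ implies $\ell_t\le Q_t(x)+C_0$.*

Since $\eta_t\le\beta\mathbf 1$, every recurrent class reachable from $x$ under $P_t$ has average cost $\beta$. Also

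$$Q_t=P_tQ_t+g-d_t\ge P_tQ_t-\Big(\|g\|+\sup_l\beta_l\Big)\mathbf 1 .$$

Apply this inequality along the Markov chain with matrix $P_t$, started at $x$ and stopped on reaching a recurrent point. The expected stopping time is bounded uniformly over the finitely many policies and starting points. This proves (a).

*(b) $\liminf_t\ell_t/\tau_t\ge\beta$.*

Fix $L>0$. Let $t$ be large with $\ell_t<\infty$, and let $x$ attain $\ell_t$. The stationary average of $d_t$ over the class of $x$ is $\beta$, while $d_t\le(\beta+o(1))\mathbf 1$. Positive stationary probabilities are bounded away from zero, so $d_t(x)=\beta+o(1)$.

Let $r$ be the last time with $\tau_t-\tau_r\ge L+2N$. Lemma 3.1(ii) applies on $[r,t]$ with $\delta=o(1)$. Because $\Gamma$ is finite, it yields a time $s<t$ with $\eta_s(x)=\beta$ and $\tau_t-\tau_s\ge L$. It also gives $d_l(x)=\beta+o(1)$ on $[s,t]$. By (3.1) and (a), $\ell_s$ is finite and

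$$\ell_t\ge\ell_s-C_0+\beta(\tau_t-\tau_s)-1\ge\ell_s+\beta'(\tau_t-\tau_s),\qquad \beta'=\beta-\frac{C_0+1}{L}.$$

Repeat this step backward until the time falls below a fixed threshold. It follows that $\ell_t-\beta'\tau_t$ is bounded below. Letting $L\to\infty$ proves (b).

*(c) There is $\delta_0>0$ such that, for every $b<\beta$, all large $t$ and all $x$,*

$$d_t(x)\ge\beta-\delta_0\quad\Longrightarrow\quad Q_t(x)>b\tau_t .$$

Choose $\delta_0$ with $2K_0\delta_0<\operatorname{dist}(\beta,\Gamma\setminus\{\beta\})$. Let $r$ be the last time with $\tau_t-\tau_r\ge2N$. If $d_t(x)\ge\beta-\delta_0$, then Lemma 3.1(ii) applies on $[r,t]$ with $\delta\le K_0\delta_0+o(1)$. Hence $\eta_s(x)=\beta$ for some $s\in[r,t)$, and $d_l(x)=O(1)$ on $[s,t]$. By (a), $Q_t(x)\ge\ell_s-O(1)$. Now (c) follows from (b).

*(d) Let $E=\{x\mid Q_t(x)/\tau_t\to\beta\}$. If $x\notin E$, then $\limsup_tQ_t(x)/\tau_t<\beta$.*

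By (3.7) there is $b\in(\beta-\delta_0,\beta)$ such that $f_t=Q_t(x)-b\tau_t$ is nonpositive infinitely often. Let $r$ be large with $f_r\le0$. Since the residuals are bounded above, $f_l\le O(1)$ on $[r,r^+]$. Thus $Q_l(x)\le\frac12(b+\beta)\tau_l$ on this interval, and (c) gives $d_l(x)<\beta-\delta_0<b$ there. Consequently $f_l\le1$ on $[r,r^+]$, and

$$f_{r^+}\le-2N(b-\beta+\delta_0)+\varepsilon(r,r^+)\le0 .$$

By induction $f_t\le1$ for all $t\ge r$, which proves (d).

*(e) The contradiction.*

Applying (c) to a maximizer of $d_t$ shows that $\max_xQ_t(x)/\tau_t\to\beta$. By (d), $E$ is nonempty. It does not contain $(0,0)$, and $\mu^*$ is proper, so $E$ is not closed under $P_{\mu^*}$. Thus there are $x=(i,u)\in E$ and $j\in S_o$ with $p_{ij}(u)>0$ and $(j,\mu^*(j))\notin E$.

By (d), at all large times every pair outside $E$ has a smaller Q-factor than every pair in $E$. Either $j=0$ or $j$ is improved infinitely often, so $(j,\mu_t(j))\notin E$ for all large $t$. Now (d) and (3.7) give

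$$\limsup_{t\to\infty}\,(F_{\mu_t}Q_t)(x)/\tau_t<\beta .$$

Since $x\in E$, it follows that $d_t(x)\to-\infty$. This contradicts (3.7) for $x\in E$. □

*Proof of Proposition 3.1* By Lemma 3.3, (3.2) and (F2), $\mu_t$ is proper for all large $t$. For a proper policy $\mu$, its Q-factor vector $Q_\mu$ satisfies

$$Q_\mu-Q=\sum_{k\ge0}P_\mu^k(F_\mu Q-Q)$$

for every Q-factor vector $Q$. Hence there is a constant $H$ such that, for large $t$,

$$Q_t\ge Q_{\mu_t}-H\beta_t\mathbf 1,\qquad \|Q_t-Q_{\mu_t}\|\le H\|d_t\|. \tag{3.8}$$

In particular, $\{Q_t\}$ is bounded below.

Fix $\theta\in[1,2]^{R_o}$, and put

$$f_j=\theta^{\top}Q_{r_j},\qquad \sigma_j=\sum_{l=r_j}^{r_{j+1}-1}\gamma_l\|d_l\| .$$

Since $\beta_l\to0$, we have $\theta^{\top}d_l\le-\|d_l\|+o(1)$. Therefore $\sigma_j\le f_j-f_{j+1}+o(1)$.

Throughout $[r_j,r_{j+1}]$ we have $\|Q_l-Q_{r_j}\|\le\sigma_j+o(1)$, and some $l$ in this interval has $\|d_l\|\le\sigma_j$. With $\Gamma'=\{\theta^{\top}Q_\mu\mid\mu\text{ proper}\}$, the second inequality in (3.8) gives

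$$\operatorname{dist}(f_j,\Gamma')\le2N(H+1)\sigma_j+o(1).$$

By Lemma 3.2, $f_j$ converges, and so $\sigma_j\to0$. The vectors $\theta$ span the whole space, so $Q_{r_j}$ converges to some $\bar Q$. Hence $Q_t\to\bar Q$.

Every state is improved infinitely often, so $\mu_t$ is greedy for $\bar Q$ for all large $t$. Thus $d_t\to F\bar Q-\bar Q$, and this limit is zero because $\sigma_j\to0$. Both conclusions now follow from (F1). □

## 4 Convergence of the stochastic algorithm

The sampling errors scale with the Q-factors, which grow while an improper policy is kept. To apply Proposition 3.1 we bound this growth in terms of the age of the policy. Assumptions 1.1 and 2.1 are in force throughout this section.

### 4.1 Preliminaries for convergence analysis

Let $\xi(x)$ be the expected time to reach $(0,0)$ from $x$ under $P_{\mu^*}$. Then $\xi\ge1$ on $R$, and

$$P_{\mu^*}\xi\le\rho\,\xi,\qquad \rho=1-1/\|\xi\|<1 .$$

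Define the nondecreasing sequences

$$B_t=1+\max_{s\le t}\max_{x\in R}\frac{|Q_s(x)-Q^*(x)|}{\xi(x)},\qquad \Delta_t=1+\max_{s\le t}\big(\tau_s-\tau_{s-m_s}\big).$$

The next two lemmas are proved in Appendices A and B.

**Lemma 4.1** *W.p.1, for each $L$ there is a constant $C_L$ such that*

$$\varepsilon(r,t)\le C_L\sqrt{\gamma_r\log r}\;B_t$$

*for all large $r$ and all intervals $[r,t]$ of span at most $L$.*

**Lemma 4.2** *Condition (2.2) implies $\gamma_t\Delta_t^2\log t\to0$.*

We also need that $\{Q_t\}$ is bounded below w.p.1. To see this, run classical Q-learning from $Q_0$ with the same samples and stepsizes. By induction its iterates never exceed $Q_t$, and they are bounded by (F3).

### 4.2 Proof of Theorem 2.1

Fix a sample path on which (2.2), Lemma 4.1, the lower bound and Assumption 2.1(iii) all hold. On an interval $[r,t]$ of span at most $L$, we have $\Delta_t\le\Delta_r+L\le(1+L)\Delta_r$. Lemmas 4.1 and 4.2 therefore give, as $r\to\infty$ and uniformly over such intervals,

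$$\varepsilon(r,t)=o(\Lambda_t),\qquad\text{where }\ \Lambda_t=\max_{s\le t}B_s/\Delta_s. \tag{4.1}$$

If $\{\Lambda_t\}$ is bounded, the perturbations are negligible, and Proposition 3.1 completes the proof. Suppose instead that $\Lambda_t\to\infty$. We derive a contradiction by comparing the iterates with their running maximum, a device used by Tsitsiklis (1994).

Let $\bar\varepsilon_t$ be the largest value of $\varepsilon(\cdot,\cdot)$ over subintervals of $[0,t]$ with span at most $2N+1$. By (4.1), $\bar\varepsilon_t=o(\Lambda_t)$. Every point of $\Gamma$ is at most $\|g\|$, so (3.6) gives

$$\beta_{r_{j+1}}\le\Big(1-\frac1{K_0}\Big)\beta_{r_j}+\frac{\|g\|+K_0^2\bar\varepsilon_t}{K_0}\qquad\text{when } r_{j+1}\le t .$$

Together with Lemma 3.1(i), this yields $\max_{s\le t}\beta_s=o(\Lambda_t)$.

From now on let $t\to\infty$ through the times at which $\Lambda_t>\Lambda_{t-1}$. At these times $B_t=\Lambda_t\Delta_t\to\infty$ and $B_t>B_{t-1}$. Summing (3.1) gives, uniformly in $l$ and $s$,

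$$Q_s\le Q_l+o(B_t)\mathbf 1\qquad\text{if } l\le s\le t\text{ and }\tau_s-\tau_l\le2\Delta_t. \tag{4.2}$$

Take $s\le t$ and $j\in S$, and put $l=\kappa_s(j)$. Then $\tau_s-\tau_l\le\Delta_t$, and $\mu_s(j)$ minimizes $Q_l(j,\cdot)$. By (4.2),

$$Q_s\big(j,\mu_s(j)\big)\le Q_l\big(j,\mu^*(j)\big)+o(B_t)\le(Q^*+B_t\xi)\big(j,\mu^*(j)\big)+o(B_t).$$

Since $F_{\mu^*}Q^*=Q^*$, it follows that

$$F_{\mu_s}Q_s\le Q^*+\rho B_t\xi+o(B_t)\mathbf 1,\qquad s\le t. \tag{4.3}$$

The maximum defining $B_t$ is attained at time $t$, and the iterates are bounded below. Hence, for large $t$, some $x\in R$ satisfies

$$Q_t(x)=Q^*(x)+(B_t-1)\xi(x)=\max_{s\le t}Q_s(x). \tag{4.4}$$

Let $r$ be the last time with $\tau_t-\tau_r\ge1$. For $r\le s\le t$, inequality (4.2) gives $Q_s(x)\ge Q_t(x)-o(B_t)$. Then (4.3) and (4.4) give $d_s(x)\le-(1-\rho)B_t+o(B_t)$. Summing (3.1) over $[r,t]$, we obtain

$$Q_t(x)\le Q_r(x)-(1-\rho)B_t+o(B_t),$$

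which contradicts (4.4). □

**Remark 4.1** Since $\gamma_r\log r\to0$, Lemma 4.1 and Proposition 3.1 show that, for any admissible rule, almost every bounded sample path converges to $Q^*$ and has eventually optimal policies.

**Remark 4.2** If all policies are proper, no condition on the age is needed. Take $\xi(x)$ to be the largest expected termination time from $x$ over all policies, so that $P_\mu\xi\le\rho\xi$ for every $\mu$. Then (4.3) holds directly, and the proof goes through with $\Delta_t\equiv1$. The threshold in Corollary 2.1 is therefore caused entirely by improper policies.

## 5 A two-state counterexample

### 5.1 The problem and the improvement rule

Given $c$ as in Theorem 2.2, put

$$q=\min\{1/2,\ c/144^2\}.$$

Each of the states $1$ and $2$ has two controls.

- *Stay* costs $1$ and leaves the state unchanged.
- *Go* costs $0$. It leads to the destination with probability $q$, and to the other state with probability $1-q$.

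The policy that goes at both states is proper. Every other policy has infinite cost from a state where it stays. Thus Assumption 1.1 holds.

Let $\nu^i$ be the improper policy that stays at $i$ and goes at the other state. Set $Q_0(i,u)=0$ if $u=\nu^1(i)$, and $Q_0(i,u)=1$ otherwise, so that $\mu_0=\nu^1$. When $\mu_{t-1}=\nu^i$, the rule takes $S_t=S$ if $\nu^{3-i}$ is the unique greedy policy for $Q_t$, and $S_t=\emptyset$ otherwise.

This rule satisfies Assumption 2.1(ii) and involves no ties. All its policies are improper, and $0\le Q_t\le(1+t)\mathbf 1$. We must show that it never waits too long.

We use Kolmogorov's lower exponential inequality in the following form (Ledoux and Talagrand 1991, Lemma 8.1). There are absolute constants $\lambda_0,\epsilon_0>0$ with this property. Let $\Sigma$ be a finite sum of independent zero-mean variables bounded in absolute value by $M$, and let $\sigma^2>0$ be its variance. Then

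$$\mathbf P(\Sigma>\lambda\sigma)\ge e^{-\lambda^2}\qquad\text{if }\lambda\ge\lambda_0\text{ and }\lambda M/\sigma\le\epsilon_0. \tag{5.1}$$

### 5.2 Proof of Theorem 2.2

Fix a large time $T$, and put

$$h=\Big(\frac{c}{\gamma_T\log T}\Big)^{1/2},\qquad m=\lceil h/\gamma_T\rceil .$$

The event $\{\gamma_T^3m_T^2\log T\ge c\}$ equals $\{m_T\ge m\}$. We will show that

$$\mathbf P(m_T\ge m)\le\big(1-T^{-1/9}\big)^{T^{1/5}}. \tag{5.2}$$

The event is empty if $m>T$, so assume that $r=T-m\ge0$. Condition on $\mathcal F_r$. By symmetry we may assume $\mu_r=\nu^1$. Run the iteration from $r$ to $T$ with this policy held fixed. If $m_T\ge m$, this run coincides with the algorithm, and $\nu^2$ is not the unique greedy policy at any time in $(r,T]$.

*The recursions.* Write

$$X_t=Q_t(1,\text{stay}),\quad G_t=Q_t(1,\text{go}),\quad V_t=Q_t(2,\text{stay}),\quad Y_t=Q_t(2,\text{go}).$$

The policy $\nu^2$ is uniquely greedy exactly when $G_t<X_t$ and $V_t<Y_t$. Let $\chi_t$ and $\chi'_t$ indicate that the sampled successors of $(2,\text{go})$ and $(1,\text{go})$, respectively, are nonterminal. Then

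$$\begin{aligned}
X_{t+1}&=X_t+\gamma_t, & G_{t+1}&=(1-\gamma_t)G_t+\gamma_t\chi'_tY_t,\\
Y_{t+1}&=(1-\gamma_t)Y_t+\gamma_t\chi_tX_t,\qquad & V_{t+1}&=(1-\gamma_t)V_t+\gamma_t(1+Y_t).
\end{aligned}$$

Given $\mathcal F_r$, the sequence $X_t$ is deterministic. Hence the variables $\zeta_t=(\chi_t-1+q)X_t$ are independent, with mean zero and variance $q(1-q)X_t^2$. Put

$$Z_t=Y_t-(1-q)(X_t-1),\qquad W_t=Y_t-V_t+q .$$

Then $V_t<Y_t$ is equivalent to $W_t>q$, and

$$Z_{t+1}=(1-\gamma_t)Z_t+\gamma_t\zeta_t,\qquad W_{t+1}=(1-\gamma_t)W_t+\gamma_t(\zeta_t-Z_t). \tag{5.3}$$

Since $X_t,Y_t\ge0$, the variables $\tilde Y_t=Y_t-X_t+1$ and $\tilde G_t=G_t-X_t+2$ satisfy

$$\tilde Y_{t+1}\le(1-\gamma_t)\tilde Y_t,\qquad \tilde G_{t+1}\le(1-\gamma_t)\tilde G_t+\gamma_t\tilde Y_t. \tag{5.4}$$

*Division into intervals.* On $[r+\lceil m/2\rceil,T]$ we have $t\ge T/2$. For large $T$ this gives

$$X_t\ge h/2,\qquad \gamma_T\le\gamma_t\le T^{-1/2}.$$

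In particular $h\ge T^{1/4}\sqrt{c/\log T}$, and $\gamma_T\ge h/m\ge1/T$.

This time interval has span at least $h/2-1$. Divide it into consecutive intervals $[a,b]$ with spans in $[\log^2T,\ \log^2T+1]$, and discard the remainder. At most $\log_2T$ of them have $\gamma_b<\gamma_a/2$; discard those too. For large $T$, at least $T^{1/5}$ intervals remain. On each of them,

$$\gamma_a/2\le\gamma_t\le\gamma_a,\qquad X_a\le X_t\le2X_a .$$

*Analysis of one interval.* Fix a remaining interval $[a,b]$, and put

$$\phi_t=\prod_{k=t}^{b-1}(1-\gamma_k),\qquad \psi_t=\sum_{k=t}^{b-1}\frac{\gamma_k}{1-\gamma_k}.$$

Iterating (5.3) and (5.4) gives

$$\tilde G_b\le\phi_a(\tilde G_a+\psi_a\tilde Y_a),\qquad W_b=\phi_a(W_a-\psi_aZ_a)+\Sigma,$$

where

$$\Sigma=\sum_{t=a}^{b-1}\gamma_t\,\phi_{t+1}(1-\psi_{t+1})\,\zeta_t .$$

All values at time $a$ are $O(T)$, while $\phi_a\le e^{-\log^2T}$ and $\psi_a=O(\log^2T)$. The terms containing $\phi_a$ therefore tend to zero, uniformly over sample paths. For large $T$ we conclude that $G_b<X_b$ always, and that $W_b>q$ whenever $\Sigma>2q$. Thus $\Sigma>2q$ makes $\nu^2$ uniquely greedy at time $b$.

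To estimate the probability of this event, write $y=\tau_b-\tau_{t+1}$. We have $1-y\le\phi_{t+1}\le e^{-y}$ and $0\le\psi_{t+1}\le2y$. Hence $|\phi_{t+1}(1-\psi_{t+1})|\le1$, and each term of $\Sigma$ is bounded in absolute value by $M=2\gamma_aX_a$.

When $y\le1/4$ we also have $\phi_{t+1}(1-\psi_{t+1})\ge1/3$. The stepsizes of these terms sum to at least $1/4$. The variance of $\Sigma$ therefore satisfies

$$\sigma^2\ge\frac19\cdot\frac{\gamma_a}{2}\cdot\frac14\cdot\frac q2\,X_a^2=\frac{q\gamma_aX_a^2}{144}\ge\frac{qc}{576\log T}.$$

Take $\lambda=\frac13\sqrt{\log T}$. Then

$$\lambda\sigma\ge\frac{\sqrt{qc}}{72}\ge2q,\qquad \frac{\lambda M}{\sigma}\le24\lambda\sqrt{\gamma_a/q}\longrightarrow0 .$$

By (5.1), $\mathbf P(\Sigma>2q\mid\mathcal F_r)\ge T^{-1/9}$ for large $T$.

*Conclusion.* Given $\mathcal F_r$, the sums $\Sigma$ for different intervals are independent. This proves (5.2). Its right-hand side is summable in $T$, so the Borel–Cantelli lemma gives assertion (i).

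On a path with only finitely many improvements we would have $m_t/t\to1$. This is incompatible with (i), because $c<\limsup_t\gamma_t^3t^2\log t$. Hence the rule is admissible. All its policies are improper, so by Remark 4.1 the iterates are unbounded w.p.1. This proves (ii). □

## 6 Concluding remarks

The stopping option of Yu and Bertsekas was designed to cope with asynchronous updates. In SSP problems it has a second function, which remains when all Q-factors are updated together: it keeps the values produced by an improper policy from amplifying the sampling noise. Theorems 2.1 and 2.2 show when this protection is needed. Without it, a policy can be kept for $o(\gamma_t^{-3/2}(\log t)^{-1/2})$ iterations, and no fixed multiple of that scale is safe for all problems unless the stepsizes already meet the condition of Corollary 2.1.

Two limits of the results should be noted. First, the rule in Sect. 5 chooses its improvement times by observing the iterates, as the framework of Yu and Bertsekas (2013a) permits. We do not know whether divergence is possible when these times are fixed in advance. Second, improvements may be totally asynchronous across states, but inequality (3.3) uses a common evaluation stepsize. Our analysis does not cover Q-factors that are updated at unequal rates.

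## Appendix A: Proof of Lemma 4.1

The variables $P_k$ and $B_k$ are $\mathcal F_k$-measurable, and $\mathrm E[w_k\mid\mathcal F_k]=0$. Moreover,

$$\|w_k\|\le2\big(\max|\hat g|+\|Q_k\|\big)\le CB_k$$

for a deterministic constant $C$. Let $z_k$ be a fixed component of either $w_k/B_k$ or $(P_k-I)w_k/B_k$. Then $\{z_k\}$ is a martingale difference sequence with $|z_k|\le2C$.

Fix a positive integer $L$. On an interval $[r,t]$ of span at most $L$, we have $\sum_{k=r}^{t-1}\gamma_k^2\le L\gamma_r$. The maximal Azuma–Hoeffding inequality gives

$$\mathbf P\Bigg(\max_{s\ge r:\ \tau_s-\tau_r\le L}\bigg|\sum_{k=r}^{s-1}\gamma_kz_k\bigg|>4C\sqrt{L\gamma_r\log r}\Bigg)\le2r^{-2}.$$

By the Borel–Cantelli lemma, w.p.1 this event occurs for only finitely many $r$. Since $B_k$ is positive and nondecreasing, summation by parts then shows that for large $r$ and $r\le l\le s\le t$,

$$\bigg|\sum_{k=l}^{s-1}B_k\gamma_kz_k\bigg|\le B_t\max_{l\le l'\le s}\bigg|\sum_{k=l'}^{s-1}\gamma_kz_k\bigg|\le8C\sqrt{L\gamma_r\log r}\;B_t .$$

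There are finitely many components and countably many $L$, so the lemma follows. □

## Appendix B: Proof of Lemma 4.2

Put

$$c_t=\sup_{l\ge t^{1/8}}\gamma_l^3m_l^2 .$$

Condition (2.2) gives $c_t\log t\to0$.

Fix $s\le t$ and let $k=s-m_s$. If $s<t^{1/8}$, then $\tau_s-\tau_k\le t^{1/8}$. Suppose that $s\ge t^{1/8}$. For $k<l\le s$ we have $m_l\ge l-k$. If also $l\ge t^{1/8}$, then

$$\gamma_l\le c_t^{1/3}(l-k)^{-2/3}.$$

We bound the remaining stepsizes by $1$ and sum. Using $m_s\le(c_t/\gamma_s^3)^{1/2}\le(c_t/\gamma_t^3)^{1/2}$, we obtain

$$\tau_s-\tau_k\le2+t^{1/8}+3(c_tm_s)^{1/3}\le2+t^{1/8}+3(c_t/\gamma_t)^{1/2}.$$

Since $\gamma_t=o(t^{-1/2})$, it follows that

$$\gamma_t\Delta_t^2\log t=O\big(t^{-1/4}\log t\big)+O(c_t\log t)\longrightarrow0 .\qquad\square$$

## References

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. In *Séminaire de probabilités XXXIII* (Lecture Notes in Mathematics 1709, pp. 1–68). Berlin: Springer.

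Bertsekas, D. P., & Tsitsiklis, J. N. (1991). An analysis of stochastic shortest path problems. *Mathematics of Operations Research*, *16*, 580–595.

Bertsekas, D. P., & Tsitsiklis, J. N. (1996). *Neuro-dynamic programming*. Belmont: Athena Scientific.

Bertsekas, D. P., & Yu, H. (2012). Q-learning and enhanced policy iteration in discounted dynamic programming. *Mathematics of Operations Research*, *37*, 66–94.

Canbolat, P. G., & Rothblum, U. G. (2013). (Approximate) iterated successive approximations algorithm for sequential decision processes. *Annals of Operations Research*, *208*, 309–320.

Chen, Y. (2018). *On the convergence of optimistic policy iteration for stochastic shortest path problem*. arXiv:1808.08763.

Chen, Y. (2026). *Scalar-stepsize nonuniform Monte Carlo optimistic policy iteration*. arXiv:2606.15978.

Kushner, H. J., & Clark, D. S. (1978). *Stochastic approximation methods for constrained and unconstrained systems*. New York: Springer.

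Ledoux, M., & Talagrand, M. (1991). *Probability in Banach spaces*. Berlin: Springer.

Liu, J. (2021). On the convergence of reinforcement learning with Monte Carlo Exploring Starts. *Automatica*, *129*, 109693. arXiv:2007.10916.

Oliviers, O., & Vinnicombe, G. (2026). *Exploring starts are not enough: counterexamples and a fix for Monte Carlo Exploring Starts*. arXiv:2606.15247.

Rothblum, U. G. (1979). Iterated successive approximation for sequential decision processes. In J. W. B. van Overhagen & H. C. Tijms (Eds.), *Stochastic control and optimization*. Amsterdam: Vrije University.

Tsitsiklis, J. N. (1994). Asynchronous stochastic approximation and Q-learning. *Machine Learning*, *16*, 185–202.

Tsitsiklis, J. N. (2002). On the convergence of optimistic policy iteration. *Journal of Machine Learning Research*, *3*, 59–72.

van der Wal, J. (1981). *Stochastic dynamic programming* (Mathematical Centre Tracts 139). Amsterdam: Mathematisch Centrum.

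Watkins, C. J. C. H. (1989). *Learning from delayed rewards*. Ph.D. thesis, Cambridge University.

Williams, R. J., & Baird, L. C. (1993). *Analysis of some incremental variants of policy iteration: first steps toward understanding actor-critic learning systems* (Report NU-CCS-93-11). Northeastern University.

Yu, H., & Bertsekas, D. P. (2013a). Q-learning and policy iteration algorithms for stochastic shortest path problems. *Annals of Operations Research*, *208*, 95–132.

Yu, H., & Bertsekas, D. P. (2013b). On boundedness of Q-learning iterates for stochastic shortest path problems. *Mathematics of Operations Research*, *38*, 209–227.
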